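# Locked Rods: A Fourth-Root Limit on Predicting Perturbed Gradient Descent in Sharp Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Central flow and rod flow are deterministic models of gradient descent at the edge of stability. Regis and Chewi proposed that the first is a time average of the second, and they asked for formal tracking bounds. We show how good such bounds can be. We consider $1/\varepsilon$ iterations in a sharp valley $L=g+\varepsilon h$, with rounding error modeled by independent kicks of size $\varepsilon^q$ for any large constant $q$. We construct uniformly smooth valleys in dimension eight on which *every* prediction made at initialization misses the iterates by order $\varepsilon^{1/4}$, with probability at least $1/2-o(1)$. Formal expansions suggest the much smaller order $\varepsilon^{1/2}$. The exponent $1/4$ is optimal: under a constraint qualification, central flow attains it up to a logarithmic factor. The mechanism is a rod that does not turn. For each $m\ge2$, the construction gives a valley in which the time-averaged extent matrix of rod flow is asymptotically of rank one, while the covariance matrix of central flow is unique and has rank $m$.

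## 1 Introduction

Cohen et al. (2021) found that full-batch training drives the sharpness up to $2/\eta$, after which the iterates oscillate. Two continuous-time models describe this regime. Central flow (Cohen et al., 2025) represents the oscillation by a covariance matrix $\Sigma$ that enforces the sharpness constraint. Rod flow (Regis and Chewi, 2026a) represents it by a vector $\delta$ with its own dynamics.

Regis and Chewi (2026b) derived both flows from the edge coupling of Litman (2026). Central flow appears when $\delta\otimes\delta$ is relaxed to an arbitrary positive semidefinite matrix. They justify the relaxation by arguing that the rod turns through the critical subspace, so that $\Sigma$ is the time average of $\delta\otimes\delta$. They also find that rounding error sets the onset of the oscillation. They leave tracking bounds open.

How accurate can such a model be? We answer this in the sharp valleys $L=g+\varepsilon h$ of Berthier (2026), with tiny random kicks standing in for rounding. There the oscillation has amplitude $\varepsilon^{1/2}$, and the first formal correction to central flow has the same order.

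**A lower bound for every model.** In our example, $m$ directions reach the edge of stability. The kicks give each oscillation a sign, and the signs then lock. The locked pattern pushes the center a distance of order $\varepsilon^{1/4}$ along the valley, in one of $2^{m-1}$ equally likely directions. A model initialized early in the stable regime cannot know which.

**Rod flow and central flow.** In the same example, $m-1$ eigenvalues stay above the threshold for order $1/\varepsilon$ iterations, and the rod does not turn toward them. The covariance of central flow is an average over independent runs. It is not the time average of a single run.

**The exponent is optimal.** To show that no uniformly regular example does better, we include a proof that central flow has error $O((\varepsilon\log\frac1\varepsilon)^{1/4})$ on all such examples.

### 1.1 Contributions

- An explicit description of perturbed gradient descent on the example, through the onset (Theorem 1).
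- An $\varepsilon^{1/4}$ lower bound for all predictions made early in that run, with the optimal exponent (Theorem 2).
- A counterexample to the identity between central flow and time-averaged rod flow (Theorem 3).
- For each prescribed rate $o(\varepsilon^{1/4})$, one valley and one initial point, both independent of $\varepsilon$, for which that rate fails (Theorem 4).
- An $\varepsilon^{1/4}$ lower bound for the heavy-ball central flow, for runs started in a period-two oscillation (Theorem 5).

## 2 Related Work

**Tracking at the edge of stability.** Damian et al. (2023) couple gradient descent to a constrained trajectory when one eigenvalue is unstable. Triggiano (2026) proves an averaging principle for losses with one fixed unstable direction. The closest work to our setting is Berthier (2026), who treats several critical eigenvalues by a formal expansion in powers of $\varepsilon^{1/2}$. He notes that central flow can fail in artificial noise-free examples, through metastability. For perturbed gradient descent, we know of no published lower bound above the order $\varepsilon^{1/2}$ of the oscillation itself. Marion (2026) observes that the sharpness settles above $2/\eta$ once several eigenvalues are critical. Litman (2026) classifies the period-two orbits that branch from a fixed point.

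**Techniques.** Our Lyapunov function extends the Lotka–Volterra energy of Damian et al. (2023). That an oscillator can be stable under indefinite damping is known (Freitas et al., 1997). The gap between sign matrices $ss^\top$ and positive semidefinite matrices with unit diagonal is that of Goemans and Williamson (1995). Theorem 4 uses the classical gliding hump. The upper bound combines the monotonicity argument of Moreau (1977) with the escape argument of Jin et al. (2017).

## 3 Background

We fix the setting and recall the two flows.

### 3.1 Setup

We absorb the step size into the loss, so the threshold is $2$. Write $w=(x,\theta)\in\mathbb R^d$. A *sharp valley* is a smooth loss $L=g+\varepsilon h$ with $g(0,\theta)=0$ and $\nabla g(0,\theta)=0$. Define
$$S(\theta)=\nabla_x^2g(0,\theta),\qquad \Lambda=2I-S,\qquad \Omega=\{\theta:\Lambda(\theta)\succeq0\}.$$
*Perturbed gradient descent* is
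$$w_{t+1}=w_t-\nabla L(w_t)+\sigma\xi_t,\qquad\sigma=\varepsilon^q,\tag{1}$$
where the $\xi_t$ are independent and uniform on $[-1,1]^d$. A superscript $+$ on a state variable denotes its next value.

### 3.2 Central Flow

In the slow time $\tau=\varepsilon t$, a central flow is an absolutely continuous curve $\bar\theta$ in $\Omega$ that satisfies, almost everywhere,
$$\bar\theta'=-\nabla_\theta h(0,\bar\theta)-\tfrac12DS(\bar\theta)^*[\Sigma],\qquad\Sigma\succeq0,\qquad\langle\Lambda(\bar\theta),\Sigma\rangle=0.\tag{2}$$
Its covariance matrix is $\Sigma_{\rm central}=\varepsilon\Sigma$.

An *instance* consists of $g$, $h$ and a central flow on $[0,1]$, with $w_0=(0,\bar\theta(0))$. It is *$B$-regular* if the following hold within distance $1/B$ of the curve $(0,\bar\theta)$.

1. The derivatives of $g$ and $h$ of orders one to four are bounded by $B$, and $S\succeq I/B$.
2. At each $\theta$, some $e$ with $|e|\le B$ satisfies $\Lambda(\theta)+D\Lambda(\theta)[e]\succeq I/B$.

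The second condition is a constraint qualification: all critical eigenvalues can be lowered at once. Appendix A proves the following benchmark. It also shows that the central flow of a regular instance is unique.

**Proposition A.** *For all $d$, $B$ and $q\ge2$, there is $C$ such that, for all small $\varepsilon$, every $B$-regular instance satisfies*
$$\max_{t\le1/\varepsilon}|w_t-(0,\bar\theta(\varepsilon t))|\le C\big(\varepsilon\log\tfrac1\varepsilon\big)^{1/4}$$
*with probability at least $1-\varepsilon$.*

### 3.3 Rod Flow

Rod flow, in the form of Regis and Chewi (2026b), is
$$\dot{\bar w}=-\tfrac12[\nabla L(\bar w+\delta)+\nabla L(\bar w-\delta)],\qquad\dot\delta=\tfrac12[\nabla L(\bar w+\delta)-\nabla L(\bar w-\delta)]-2\delta.\tag{3}$$
Its extent matrix is $\Sigma_{\rm rod}=\delta\delta^\top$. Their Section 8.2 proposes that $\Sigma_{\rm central}$ equals the average of $\Sigma_{\rm rod}$ over a window of intermediate length.

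## 4 The Construction

We build $m$ damped self-stabilization loops and couple them weakly.

### 4.1 The Loss

Fix $m\ge2$. The sharp coordinates form blocks $x_1,\dots,x_m\in\mathbb R^2$. The valley coordinates are $\theta=(y,z,c)$, with one $y_i$ per block, one $z_{ij}=z_{ji}$ per pair of blocks, and a *clock* $c$. Set
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad e_1=\begin{pmatrix}1\\0\end{pmatrix}.$$
Given smooth functions $G,\mu,\kappa$ of the clock, let $Y_{ii}=y_i$ and $Y_{ij}=\kappa(c)z_{ij}$. Define
$$\boxed{g=\tfrac12x^\top\big(2I+Y\otimes A-\mu(c)\,I\otimes D\big)x,\qquad h=-c-G(c)\sum_iy_i.}\tag{4}$$
Here $G$ drives progressive sharpening, $\mu$ damps each loop, and $\kappa$ couples the loops.

A *stage* is an interval $[c_0,c_1]$ of length at most one, on a neighborhood of which
$$G=\gamma,\qquad\mu=a:=\sqrt{\gamma\varepsilon},\qquad\kappa=\sqrt a\,\chi.$$
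Here $\gamma\in(0,1]$ is a constant. The smooth function $\chi$ vanishes exactly on $(-\infty,c_*]$ for some $c_*\in(c_0,c_1)$. It satisfies $0\le\chi\le\chi_0$, where $\chi_0=\chi_0(m)$ is fixed in Section 6. Put
$$\Gamma(\tau)=2\gamma\int_{-\infty}^\tau\chi.$$
All estimates are for $\varepsilon\to0$, with $m,q,\gamma,\chi$ and the neighborhood fixed.

The *basic instance* uses these formulas for all $c$, with $\gamma=1$ and $(c_0,c_*,c_1)=(\frac14,\frac12,\frac54)$. It starts in the stable regime, at $x=0$, $y_i=-\frac14$, $z=0$, $c=0$.

### 4.2 Its Central Flow

Substitution in (2) shows that the central flow of the basic instance is
$$y_i=\min(\tau-\tfrac14,0),\qquad z=0,\qquad c=\tau.$$
Indeed, for $\tau>\frac14$, complementarity gives $\Sigma=X\otimes e_1e_1^\top$. Then $y_i'=1-X_{ii}$ and $z_{ij}'=-2\kappa X_{ij}$, so $X=I$ works. For $\tau>\frac12$ it is the only choice, and
$$\Sigma_{\rm central}=\varepsilon\,I_m\otimes e_1e_1^\top.\tag{5}$$
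Since $g$ is quadratic in $x$ and $h$ is linear in $\theta$, this curve is also the central flow of Cohen et al. (2025) for $L$ itself, at finite $\varepsilon$.

Lowering every $y_i$ by one adds $I\otimes A\succeq I$ to $\Lambda$. Hence the basic instance is $B$-regular, with $B$ independent of $\varepsilon$.

### 4.3 Rescaling

Let $u=(-1)^tx/a$, $v=y/a$ and $\zeta=z/\sqrt a$. On a stage, and apart from the kicks, (1) reads exactly
$$\begin{aligned}
u_i^+&=u_i+a\Big[(v_iA-D)u_i+\chi(c)\sum_{j\ne i}\zeta_{ij}Au_j\Big],\\
v_i^+&=v_i+a\big[1-\tfrac12u_i^\top Au_i\big],\\
\zeta_{ij}^+&=\zeta_{ij}-a^2\chi(c)\,u_i^\top Au_j,\\
c^+&=c+\varepsilon-a^3\chi'(c)\sum_{i<j}\zeta_{ij}\,u_i^\top Au_j.
\end{aligned}\tag{6}$$
A run *enters the stage* at time $t_0$ if, at that time,
$$|x|+|z|=O(\sigma/\varepsilon),\qquad|y|+|c-c_0|=O(\varepsilon).\tag{7}$$
The basic instance enters at $t_0=\lfloor1/(4\varepsilon)\rfloor$, whatever the kicks. Until then, induction gives $y_i=\varepsilon t-\frac14+O(\sigma/\varepsilon)$. The matrix multiplying $x$ therefore has norm at most $1+O(\sigma/\varepsilon)$, and $|x|=O(\sigma t)$.

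## 5 The Onset

We show that each block grows out of the noise and approaches a period-two oscillation before the coupling turns on.

While $c<c_*$, the blocks do not interact, and the clock advances by $\varepsilon+O(\sigma)$ per step. Condition on a state satisfying (7), fix one block, and reset $t_0$ to zero. Then
$$u^+=M(v)u+\varsigma\xi,\qquad v^+=v+a(1-\tfrac12u^\top Au)+O(\varsigma),\qquad M(v)=I+a(vA-D),$$
where $\varsigma=\sigma/a$ and $\xi$ is uniform on $[-1,1]^2$. Initially $|u_0|=O(\varsigma/\varepsilon)$ and $|v_0|=O(a)$.

Put $\lambda=\log(1/\sigma)$. In this section, $f\lesssim f'$ means $f\le\varepsilon^{-C}f'$ for all small $\varepsilon$, with an absolute constant $C$. We assume $q\ge q_0$, where the absolute constant $q_0$ is large compared with these $C$.

### 5.1 Growth from the Noise

Let $N=\lfloor a^{-1}\sqrt{\lambda/3}\rfloor$, $\hat v_t=v_0+at$ and $M_t=M(\hat v_t)$. Both $\sum_{t<N}a\hat v_t$ and $\sum_{t<N}a|\hat v_t|$ equal $\lambda/6+o(1)$. Thus
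$$\prod_{t<N}(1+3a|\hat v_t|)\le2\sigma^{-1/2},\qquad\prod_{t<N}(1+a|\hat v_t|)\le2\sigma^{-1/6}.\tag{8}$$
The eigenvalues of $A$ are $3$ and $1$, and $0\prec M_t\preceq I+a|\hat v_t|A$. So (8) controls products of both $\|M_t\|$ and $\det M_t$.

We claim that $|u_t|\le\varepsilon^{-2}\sigma^{1/2}$ for $t\le N$. If this holds before time $t$, then $|v-\hat v|\lesssim\sigma$ up to time $t$. Hence
$$|u_t|\le3\sigma^{-1/2}(|u_0|+2N\varsigma)=O(\varepsilon^{-3/2}\sigma^{1/2}),$$
which closes the induction. Let $\hat u_{t+1}=M_t\hat u_t+\varsigma\xi_t$ with $\hat u_0=u_0$. Then
$$|u_N-\hat u_N|\le\sum_{t<N}2\sigma^{-1/2}\,\|M(v_t)-M_t\|\,|u_t|\lesssim\sigma.\tag{9}$$

Use the coordinates $\ell_\pm(u)=(1,\pm1)\cdot u$. In them, $M(v)$ has positive entries:
$$M(v)=\begin{pmatrix}1+3av-a/2&a/2\\a/2&1+av-a/2\end{pmatrix}.\tag{10}$$
Let $\varphi_1=e_1$ and $\varphi_{t+1}=M_t\varphi_t$. The upper-left entries give $\ell_+(\varphi_t)\ge e^{\lambda/2-O(\sqrt\lambda)}$ for $t=N-1,N$. The lower-left entry then gives $\ell_\pm(\varphi_N)\gtrsim\sigma^{-1/2}$.

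The determinant $W_t=\det(\varphi_t,\hat u_t)$ satisfies
$$W_{t+1}=(\det M_t)W_t+\varsigma\det(\varphi_{t+1},\xi_t),\qquad|W_1|\lesssim\sigma.$$
By (8), $|W_N|\lesssim\sigma^{1/3}$. The two ratios $\varrho_\pm=\ell_\pm(\hat u_N)/\ell_\pm(\varphi_N)$ therefore satisfy $|\varrho_+-\varrho_-|\lesssim\sigma^{4/3}$.

Now $\varrho_+$ equals $\varsigma$ times the first coordinate of $\xi_0$, plus a term independent of that coordinate. So $|\varrho_+|\ge\varepsilon\varsigma$ with probability at least $1-\varepsilon$. On this event the two ratios have a common sign $s$, and (9) gives
$$s\,\ell_\pm(u_N)\gtrsim\sigma^{1/2}.\tag{11}$$
The rest of the argument holds for all values of the later kicks. Replacing $u$ by $su$, we take $s=1$.

### 5.2 Damping

In the cone $\ell_\pm(u)>0$, write $u=r(1,\psi)$ with $r>0$ and $|\psi|<1$. Define
$$Q=\ell_+(u)\ell_-(u)=r^2(1-\psi^2),\qquad V=v^2+\tfrac12|u|^2-\tfrac12\log Q.$$
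Since $Q\le|u|^2$, we have $V\ge v^2+\frac14|u|^2$. By (11),
$$V_N\le\lambda/3+\lambda/2+C\log(1/\varepsilon)\le0.85\lambda.$$

Suppose that $u$ is in the cone and $V\le0.9\lambda$. Then $v^2+|u|^2=O(\lambda)$ and $Q\ge\sigma^{1.8}$. By (10), $\ell_\pm(Mu)\ge a\sqrt Q\ge a\sigma^{0.9}$. The kick thus changes each $\ell_\pm$ by a factor $1+O(a^2)$, and $u^+$ stays in the cone. Direct expansion gives
$$\begin{aligned}
(v^+)^2-v^2&=2av-av\,u^\top Au+O(a^2\lambda^2),\\
\tfrac12|u^+|^2-\tfrac12|u|^2&=av\,u^\top Au-ar^2\psi^2+O(a^2\lambda^2),\\
Q(Mu)&=(1+4av)Q+2ar^2\psi^2+O(a^2\lambda|u|^2).
\end{aligned}$$
Because $|u|^2=Q+2r^2\psi^2$ and $r^2\ge Q$, the last line yields $Q^+/Q\ge1+4av+a\psi^2-O(a^2\lambda)$. Adding up,
$$V^+\le V-\tfrac a2\psi^2+O(a^2\lambda^2).\tag{12}$$
Over $\lambda^2/a$ steps, the error terms sum to $o(1)$. Hence $V\le0.9\lambda$ throughout these steps, and $a\sum\psi_t^2\le2\lambda$.

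### 5.3 Reaching the Period-Two Oscillation

Interpolate $(\log r,\psi,v)$ linearly in the time variable $at$. Up to uniform errors $o(1)$,
$$(\log r)'=v(2+\psi),\qquad\psi'=v(1-\psi^2)-\psi,\qquad v'=1-r^2(1+\psi+\psi^2).$$
The available time is $\lambda^2$, so some window of length three has $\int\psi^2=O(1/\lambda)=o(1)$. Call it $[0,3]$.

First, $v=o(1)$ uniformly on $[1,2]$. Otherwise, along a sequence of runs with $\varepsilon\to0$, we have $|v|\ge4b$ at a point of $[1,2]$, for a fixed $b\in(0,1]$. Since $v'\le2$, the function $v$ keeps its sign and satisfies $|v|\ge2b$ on an interval of length $b$. This interval precedes the point if $v>0$ and follows it if $v<0$. On it, whenever $|\psi|\le b^2/8$, the derivative $\psi'$ has the sign of $v$ and magnitude at least $b$. So $\psi$ spends time at most $b/4$ in this band, contradicting $\int\psi^2=o(1)$.

It follows that $\log r$ varies by $o(1)$ on $[1,2]$. Integrating the equation for $v$ over $[1,2]$ then gives $r=1+o(1)$. Finally, $\psi=o(1)$ at some point of $[1,2]$. We have proved the following.

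**Lemma 1.** *Let $q\ge q_0$, and suppose that a run enters a stage at time $t_0$. With conditional probability at least $1-m\varepsilon$, each block satisfies $(u_i,v_i)=(s_ie_1,0)+o(1)$ for some sign $s_i$, at some time before $t_0+2\lambda^2/a$.*

## 6 Locking

We show that the signs persist when the coupling turns on, and that they move the center.

Set
$$U_i=s_iu_i,\qquad Z_{ij}=\chi(c)\zeta_{ij}s_is_j,\qquad\tilde v_i=v_i+\sum_{j\ne i}Z_{ij},\qquad\omega_i=(U_i-e_1,\tilde v_i).$$
For later use, allow arbitrary errors $O(a^2)$, $O(a^2)$, $O(a^3)$ and $O(a^4)$ in the four lines of (6). These cover the kicks. The first line becomes
$$U_i^+=U_i+a\Big[(\tilde v_iA-D)U_i+\sum_{j\ne i}Z_{ij}A(U_j-U_i)\Big]+O(a^2).$$
As long as all $|u_i|\le2$ and $\zeta$ starts at $O(a)$, we have $|\zeta_{ij}|\le13\chi_0$ for $1/\varepsilon$ steps. Moreover, $Z$ changes by $O(a^2)$ per step. Therefore
$$\omega_i^+=(I+aJ)\omega_i+aR_i+O(a^2),\qquad J=\begin{pmatrix}0&0&2\\0&-1&1\\-2&-1&0\end{pmatrix},$$
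where $|R_i|\le C_m\big(|\omega_i|^2+\max_j|Z_{ij}|\,\max_j|\omega_j|\big)$.

The characteristic polynomial of $J$ is $X^3+X^2+5X+4$. Its roots have negative real parts by the Routh–Hurwitz criterion, since $1\cdot5>4$. So there are a Euclidean norm and $\alpha>0$ such that $\|I+aJ\|\le1-2\alpha a$ for small $a$. Write $\|\omega\|=\max_i\|\omega_i\|$. Choose $b$ and $\chi_0$, depending only on $m$, so that $\|\omega\|\le b$ and $|Z_{ij}|\le13\chi_0^2$ imply $|u_i|\le2$ and $\|R_i\|\le\alpha\|\omega\|$. In this region,
$$\|\omega^+\|\le(1-\alpha a)\|\omega\|+O(a^2).\tag{13}$$

By induction, the bound $\omega=O(a)$ persists once it holds. Then $u_i^\top Au_j=2s_is_j+O(a)$, and we can sum the last two lines of (6).

**Lemma 2.** *Suppose that at time $t_1$ we have $c\in[c_0,c_*)$, $\zeta=O(a)$ and $(u_i,v_i)=(s_ie_1,0)+O(a)$. Put $\tau=c_{t_1}+\varepsilon(t-t_1)$. For $t\ge t_1$ with $\tau\le c_1$,*
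$$u_i=s_ie_1+O(a),\qquad\zeta_{ij}=-\Gamma(\tau)s_is_j+O(a),$$
$$v_i=(m-1)\chi(\tau)\Gamma(\tau)+O(a),\qquad c=\tau+O(a).$$
*The same holds for the differential equation obtained by replacing the increments in (6) by derivatives.*

In continuous time, (13) is replaced by $\frac{d}{dt}\|\omega\|\le-\alpha a\|\omega\|+O(a^2)$, and the proof is unchanged.

While $c<c_*$, inequality (13) holds for each block separately. A further $\lambda^2/a$ steps thus improve the $o(1)$ in Lemma 1 to $O(a)$. The clock advances by only $o(1)$ in this time, so Lemma 2 applies.

For any signs $\pi_i$, the map $(x_i,z_{ij})\mapsto(\pi_ix_i,\pi_i\pi_jz_{ij})$ preserves the loss, the law of the kicks and the initial point. So all sign vectors are equally likely. Undoing the rescaling gives our main result.

**Theorem 1.** *Fix $m\ge2$ and $q\ge q_0$, and run (1) on the basic instance. For small $\varepsilon$, there are disjoint, equally likely events $E_s$, $s\in\{\pm1\}^m$, of total probability at least $1-m\varepsilon$. On $E_s$, uniformly for $\tau=\varepsilon t\in[\frac13,1]$,*
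$$\boxed{\begin{aligned}
(-1)^tx_t&=\varepsilon^{1/2}\,s\otimes e_1+O(\varepsilon),\\
z_{ij}&=-\varepsilon^{1/4}\,\Gamma(\tau)\,s_is_j+O(\varepsilon^{3/4}),\\
Y&=\varepsilon^{1/2}\chi(\tau)\Gamma(\tau)\,(mI-ss^\top)+O(\varepsilon).
\end{aligned}}$$

The exponent comes from a balance. The loops tolerate an excess sharpness comparable to their frequency $\varepsilon^{1/2}$. A coupling of strength $\kappa$ moves $z$ by order $\kappa$ and creates excess sharpness of order $\kappa^2$. This allows $\kappa\asymp\varepsilon^{1/4}$.

## 7 Lower Bounds

We draw the consequences of locking for models of the dynamics. Except in Section 7.4, we assume $q\ge q_0$.

### 7.1 Every Model

Let $T=\lfloor1/\varepsilon\rfloor$. Distinct matrices $ss^\top$ give values of $w_T$ that are at least $(2-o(1))\Gamma(1)\varepsilon^{1/4}$ apart. A ball of radius $\frac12\Gamma(1)\varepsilon^{1/4}$ thus captures at most one pair $\pm s$.

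In experiments, flows are handed off from the iterates before the threshold is crossed. An early handoff does not help. For $t\le1/(6\varepsilon)$, the matrix multiplying $x$ has norm at most $12/13$, so $|x|=O(\sigma)$. Condition on the run up to time $\lfloor1/(8\varepsilon)\rfloor$. Compare it with a run that has $x$ reset to zero at that time and receives the same later kicks.

Their valley coordinates separate by $O(\sigma^2)$ per step, so at time $\lfloor1/(6\varepsilon)\rfloor$ the runs differ by $O(\sigma^2/\varepsilon)$. One more kick couples them exactly, except with probability $O(\sigma/\varepsilon)$. For the reset run, each flip $x_i\mapsto-x_i$ is a symmetry until the coupling turns on, so its signs are equally likely.

Let $\mathrm{Err}(\varepsilon)$ be the infimum of the radii $r$ with the following property. For every $B$-regular instance in dimension $d$, some deterministic sequence stays within $r$ of $(w_t)_{t\le T}$ with probability at least $3/4$. The basic instance with $m=2$ has dimension eight, and idle valley coordinates can be added. Combining the argument above with Proposition A gives the following.

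**Theorem 2.** *On the basic instance, any prediction $\hat w$ computed from the loss, $\varepsilon$, $q$ and the iterates up to time $1/(8\varepsilon)$ satisfies*
$$\mathbb P\big(|w_T-\hat w|\ge\tfrac12\Gamma(1)\varepsilon^{1/4}\big)\ge1-2^{1-m}-O(\varepsilon).$$
*Consequently, for fixed $d\ge8$, $q\ge q_0$ and sufficiently large $B$, there is $C$ such that, for all small $\varepsilon$,*
$$\boxed{C^{-1}\varepsilon^{1/4}\le\mathrm{Err}(\varepsilon)\le C\big(\varepsilon\log\tfrac1\varepsilon\big)^{1/4}.}$$

The lower bound applies equally to the midpoint $\frac12(w_{T-1}+w_T)$, which is within $O(\varepsilon^{1/2})$ of $w_T$. It covers central flow, and rod flow with any deterministic noise floor.

### 7.2 Rod Flow and Central Flow

The loss (4) is even in $x$, so the subspace $\bar w=(0,\theta)$, $\delta=(\delta_x,0)$ is invariant under (3). On it,
$$\dot\delta_x=(S(\theta)-2I)\delta_x,\qquad\dot\theta=-\nabla_\theta L(\delta_x,\theta).$$
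With $u=\delta_x/a$, this is the continuous-time version of (6).

Hand off rod flow after the onset, at $t=\lceil1/(3\varepsilon)\rceil$, with $\bar w=(0,\theta_t)$ and $\delta=((-1)^tx_t,0)$. Lemma 2 gives it the expansions of Theorem 1. For both the flow and the iterates, the clock advances at rate $\varepsilon+a^3m(m-1)\chi'(\tau)\Gamma(\tau)+O(a^4)$. So the clocks agree to $O(\varepsilon)$.

**Theorem 3.** *On the basic instance, the following hold on $E_s$, with rod flow handed off as above.*

1. *The center of rod flow stays within $O(\varepsilon^{3/4})$ of the discrete midpoint until time $T$. The error of central flow at time $T$ is of order $\varepsilon^{1/4}$.*
2. *For every time window on which $\varepsilon t\in[\frac34,1]$,*
$$\boxed{\langle\Sigma_{\rm rod}\rangle=\varepsilon\,ss^\top\otimes e_1e_1^\top+O(\varepsilon^{3/2}),\qquad\Sigma_{\rm central}=\varepsilon\,I_m\otimes e_1e_1^\top.}$$
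*Their participation ratios $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$ tend to $1$ and $m$. Their Bures–Wasserstein distance, divided by $\sqrt{\operatorname{tr}\Sigma_{\rm central}}$, tends to $\sqrt{2-2/\sqrt m}$.*
3. *Throughout this range, the Hessian at the discrete midpoint has at least $m-1$ eigenvalues above $2+C^{-1}\varepsilon^{1/2}$.*

*Proof.* The first item and the boxed formulas follow from Section 4.2, Theorem 1 and the discussion above. The squared Bures–Wasserstein distance between $I_m$ and $ss^\top$ is $2m-2\operatorname{tr}\big((ss^\top)^{1/2}\big)=2m-2\sqrt m$. For a unit vector $e\perp s$, the curvature along $e\otimes e_1$ is
$$2+2e^\top Ye=2+2m\chi\Gamma\varepsilon^{1/2}+O(\varepsilon).$$
The min–max principle gives the last item. $\square$

As $m$ grows, the limiting distance approaches $\sqrt2$, the maximum for matrices of equal trace. The mean of $ss^\top$ over the signs is $I_m$, so averaging over *runs* does recover $\Sigma_{\rm central}$ to leading order.

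### 7.3 A Single Valley

The coefficients of the basic instance depend on $\varepsilon$. We now place infinitely many stages in one valley.

**Theorem 4.** *Let $m\ge2$, and let $f(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. There are a smooth regular instance independent of $\varepsilon$, a sequence $\varepsilon_n\to0$, and times $T_n\le1/\varepsilon_n$ with the following property. At $\varepsilon=\varepsilon_n$, every deterministic prediction of $w_{T_n}$ is wrong by at least $f(\varepsilon_n)\varepsilon_n^{1/4}$, with probability at least $1-2^{1-m}-m\varepsilon_n$.*

*Proof.* Start at $w_0=0$. We take $(G,\mu,\kappa)$ to be a sum of humps $(G_n,\mu_n,\kappa_n)$, compactly supported in $(4^{-n-1},4^{-n})$ for $n\ge1$. First consider hump $n$ alone.

Choose a smooth $\hat G$ that is first nonpositive and then nonnegative, and whose primitive crosses zero inside a plateau where $\hat G=1$. Set $G_n=\gamma_n\hat G$. On $x=0$, with all $y_i=y$, the gradient flow of $h$ is
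$$y'=G_n(c),\qquad c'=1+mG_n'(c)y.$$
For small $\gamma_n$, we have $c'\ge\frac12$, and $y$ stays in $[-\frac14,0]$ until it returns to zero at a point $c_0$ of the plateau. Choose a stage $[c_0,c_1]$ inside the plateau. Multiply its $\mu$ and $\kappa$ by a cutoff with values in $[0,1]$ that equals one near the stage.

Until the stage, $(y,c)$ follows an Euler scheme for this flow, with error $O(\varepsilon)$. Simultaneously, the matrix multiplying $x$ has norm at most $1+O(\varepsilon)$. So (7) holds. Let $T_n$ be the last time covered by Lemma 2. For small $\varepsilon_n$, Lemmas 1 and 2 and the sign symmetry give $2^{m-1}$ equally likely outcomes for $w_{T_n}$. They have total probability at least $1-m\varepsilon_n$ and are separated by $\Gamma_n(c_1)(\gamma_n\varepsilon_n)^{1/4}$. Decrease $\varepsilon_n$ until this separation exceeds $4f(\varepsilon_n)\varepsilon_n^{1/4}$.

Now choose the humps in order. Run $n$ does not reach the humps of smaller index by time $T_n$. It has finitely many steps and bounded kicks. So if the humps of larger index are small enough in $C^1$, this remains true, and they move $w_{T_n}$ by less than $f(\varepsilon_n)\varepsilon_n^{1/4}$. Each hump faces finitely many such requirements, together with a bound $2^{-n-3}$ on its $C^n$ norm. All can be met by decreasing $\gamma_n$ and then $\varepsilon_n$.

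The sum is smooth. Its central flow has $z=0$ and all $y_i=y$, and it is the gradient flow of $h$ projected onto $y\le0$. Regularity follows as in Section 4.2. $\square$

### 7.4 Heavy Ball

Fix $\beta\in[0,1)$, and consider heavy ball without noise:
$$w_{t+1}-w_t=\beta(w_t-w_{t-1})-(1-\beta)\nabla L(w_t).$$
In the basic instance, replace $2I$ by the heavy-ball threshold $\frac{2(1+\beta)}{1-\beta}I$. Given signs $s$, start with $x_0=-x_{-1}=a\,s\otimes e_1$ and $\theta_0=\theta_{-1}=(0,0,\frac13)$. Then $x_1=-x_0$, so all $2^m$ runs have the same initial midpoint position $\bar w$ and midpoint momentum $\bar m$.

Let $p=(u,v,\zeta,c)$, and let $\Phi(p)$ be the increment in (6). Substitution gives
$$p_{t+1}-p_t=\beta(p_t-p_{t-1})+(1-\beta)\Phi(p_t).$$
So $\tilde p_t=p_t+\frac\beta{1-\beta}(p_t-p_{t-1})$ obeys $\tilde p_{t+1}=\tilde p_t+\Phi(p_t)$. While $p$ is bounded, $\tilde p-p=O(a)$. Hence $\tilde p$ obeys (6) with the errors allowed in Section 6, and the induction there keeps $p$ bounded. After $\lfloor2/(3\varepsilon)\rfloor$ steps, Lemma 2 gives $z_{12}=-\varepsilon^{1/4}\Gamma(1)s_1s_2+O(\varepsilon^{3/4})$.

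**Theorem 5.** *For fixed $\beta\in[0,1)$, any deterministic model initialized from $(\bar w,\bar m)$ alone has error at least $(1-o(1))\Gamma(1)\varepsilon^{1/4}$ on at least half of these runs. This includes the heavy-ball central flow of Regis and Chewi (2026b).*

## 8 Conclusion

In regular sharp valleys, the worst-case error of deterministic predictions of perturbed gradient descent is $\varepsilon^{1/4}$, up to a logarithmic factor. No refinement of central flow improves this exponent from the initial point alone. The obstruction is a sign pattern that the kicks select and the rod retains. In our example, rod flow is much more accurate than central flow once it is given that pattern.

**Limitations.** These are worst-case results. The example uses a weak coupling between critical directions, and we do not claim that locking is typical of neural networks. Rounding is modeled as independent noise. The heavy-ball result does not cover the onset.

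**Future work.** A factor $\log^{1/4}(1/\varepsilon)$ separates the two bounds in Theorem 2. It would also be useful to know the optimal exponent when the map from critical covariances to forces is uniformly injective.

## Appendix A: The Upper Bound

This appendix proves Proposition A. Constants $C$ depend only on $d$ and $B$. Let $\rho=K\sqrt{\varepsilon\log(1/\varepsilon)}$, where $K$ is chosen last and $\varepsilon$ is small in terms of $K$.

### A.1 Preliminaries

Regularity and Taylor's theorem give, for small $s>0$,
$$\Lambda(\theta+se)\succeq(1-s)\Lambda(\theta)+\tfrac s{2B}I.\tag{14}$$
For almost every $\tau$, the function $\tau'\mapsto\langle\Sigma(\tau),\Lambda(\bar\theta(\tau'))\rangle$ is nonnegative and vanishes at $\tau$. So $DS^*[\Sigma]$ is orthogonal to $\bar\theta'$, and (2) bounds both by $C$. Pairing the constraint qualification with $\Sigma$ gives $\operatorname{tr}\Sigma\le C$. Consequently,
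$$\langle\Sigma,DS(\bar\theta)[\theta-\bar\theta]\rangle=-\langle\Sigma,\Lambda(\theta)\rangle+O(|\theta-\bar\theta|^2)\le C\operatorname{dist}(\theta,\Omega)+C|\theta-\bar\theta|^2.\tag{15}$$
Applied to two central flows, (15) and Grönwall's inequality give uniqueness.

### A.2 An Energy Inequality

Write $\Lambda=\Lambda(\theta)$ and $S=S(\theta)$. Since $\sigma\le\varepsilon^2$,
$$\begin{aligned}
x^+&=(\Lambda-I)x-\tfrac12\nabla_x^3g(0,\theta)[x,x]+O(|x|^3+\varepsilon),\\
\theta^+&=\theta-\varepsilon\nabla_\theta h(0,\theta)-\tfrac12DS(\theta)^*[xx^\top]+O(|x|^3+\varepsilon|x|+\varepsilon^2).
\end{aligned}$$
Let $P=-\frac12\nabla_x^3g(0,\theta)[x,x,x]$. For $p\in\Omega$, define
$$E_p(w)=|\theta-p|^2+\tfrac12(|x|^2-P).$$
Assume that $w$ and $(0,p)$ lie within $2b$ of one point of the central flow, for a small $b=b(d,B)$. Then $E_p$ is comparable to $|\theta-p|^2+|x|^2$. Put $\mathcal R=|x|^2E_p+\varepsilon|x|+\varepsilon^2$. The expansions give
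$$\begin{aligned}
|x^+|^2-|x|^2&=-x^\top S\Lambda x-2P+O(|\Lambda x||x|^2+\mathcal R),\\
P^+-P&=-2P+O(|\Lambda x||x|^2+\mathcal R),\\
|\theta^+-p|^2-|\theta-p|^2&=-2\varepsilon\langle\nabla_\theta h(0,\theta),\theta-p\rangle-x^\top DS(\theta)[\theta-p]x+O(\mathcal R).
\end{aligned}$$
The cubic terms cancel in $E_p$. The derivative of $S\Lambda$ is $-2DS+(DS)\Lambda+\Lambda(DS)$, so
$$x^\top(S\Lambda)(p)x=x^\top S\Lambda x+2x^\top DS(\theta)[\theta-p]x+O(|\Lambda x||x||\theta-p|+\mathcal R).$$
We also have
$$(S\Lambda)(p)\succeq\Lambda(p)/B,\qquad|\Lambda(p)x|^2\le2x^\top\Lambda(p)x,\qquad|\Lambda x|\le|\Lambda(p)x|+C|x||\theta-p|.$$
Young's inequality therefore absorbs the terms containing $|\Lambda x|$, and
$$E_p(w^+)-E_p(w)\le-\tfrac1{4B}x^\top\Lambda(p)x-2\varepsilon\langle\nabla_\theta h(0,\theta),\theta-p\rangle+C\mathcal R.\tag{16}$$

### A.3 Tracking

Let $r_t^2=\min_{p\in\Omega}E_p(w_t)$. Call $t\le1/\varepsilon$ *good* if $r_j\le3\rho$ and $|w_j-(0,\bar\theta(\varepsilon j))|\le b$ for all $j\le t$. For good $t$, inequality (16) and $r_t^3\le\varepsilon$ give
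$$r_{t+1}\le r_t+C\varepsilon.\tag{17}$$

Consider an interval of at most $\rho/\varepsilon$ good times. Take the feasible point nearest to its first $\theta_t$, and move it by $\rho e$. By (14), the resulting point $p$ has $\Lambda(p)\succeq\rho I/(2B)$, and initially $E_p\le C\rho^2$. While $E_p\le\rho^{3/2}$, inequality (16) gives
$$E_p^+\le E_p-\rho|x|^2/C+C\varepsilon(\sqrt{E_p}+\varepsilon).$$
Thus $\sqrt{E_p}$ grows by at most $C\varepsilon$ per step and stays below $C\rho$. Summing over the interval,
$$\sum|x_t|^2\le C\rho.\tag{18}$$
The sum over all good times is therefore at most $C$.

Let $F_t=E_{\bar\theta(\varepsilon t)}(w_t)$. Apply (16), and then move the reference point along (2) for slow time $\varepsilon$. The terms in $\nabla h$ cancel up to $C\varepsilon(F_t+\rho)$, and (15) bounds the term in $\Sigma$. For good $t$,
$$F_{t+1}\le(1+C\varepsilon+C|x_t|^2)F_t+C\varepsilon\rho.$$
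Since $F_0=0$, we get $F_t\le C\rho$ up to and including the first time that is not good. This is the claimed bound. It also shows that goodness can fail only through $r_t>3\rho$.

### A.4 Self-Stabilization

Suppose that goodness fails. By (17), the preceding $J=\lfloor\rho/(C\varepsilon)\rfloor$ times are good and have $r_t\ge2\rho$. Split them into $n$ nearly equal pieces, for a large constant $n$. By (18), one piece has $\sum|x_t|^2\le C\rho/n$. Some time $j$ in its first half has $|x_j|^2\le C\varepsilon$.

On this piece,
$$|\theta^+-\theta|\le C(|x|^2+\varepsilon),\qquad|x^+|^2\le|x|^2+C\rho(|x|^2+\varepsilon).$$
So for $J'=\lfloor J/(3n)\rfloor$ steps after $j$, the iterates stay in the ball of radius $C\rho/\sqrt n$ about $(0,\theta_j)$. Moreover, $\operatorname{dist}(\theta_j,\Omega)\ge\rho$. Taking $s=\rho/(2B)$ in (14) shows that $\lambda_{\max}(S(\theta_j))\ge2+\nu$, where $\nu=\rho/(4B^2)$.

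We bound the probability of this event for a fixed $j$, conditionally on $w_j$. The symmetric matrix $H=\operatorname{diag}(I-S(\theta_j),I)$ has norm at least $1+\nu$. The absolute values of its eigenvalues avoid some interval $(\ell,\ell+\Delta)\subset(1+\nu/2,1+\nu)$, where $\Delta=\nu/(2d+2)$. Let $\Pi$ project onto the eigenvalues of absolute value at least $\ell+\Delta$. Choose $n=n(d,B)$ so that the Jacobian of the update is within $\Delta/4$ of $H$ on the ball.

Consider two runs in the ball that receive the same kick, and whose difference $k$ satisfies $|\Pi k|\ge|k-\Pi k|$. Then
$$|\Pi k^+|\ge(\ell+\Delta/2)|\Pi k|\ge|k^+-\Pi k^+|.$$
So this condition persists, and $|\Pi k|$ grows by a factor at least $1+\nu/2$ per step.

Fix all kicks except the component of $\xi_j$ along one unit vector in the range of $\Pi$. The values of this component that keep the run in the ball form a set of diameter at most
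$$C\sigma^{-1}(1+\nu/2)^{1-J'}\le C\varepsilon^{K^2/C-q}.$$
By Fubini's theorem, the conditional probability obeys the same bound, up to a constant. Choose $K$ to make it at most $\varepsilon^3$. A union bound over $j\le1/\varepsilon$ completes the proof. $\square$
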